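# The Price of an Unknown Regularizer in Universal Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal algorithms for online convex optimization attain the minimax regret for a short list of function types. In the composite setting, where each loss is a time-varying function plus a fixed regularizer, they must be given the regularizer, and their guarantees do not improve when it makes the problem easier. We give one algorithm that observes only the sum and competes with the minimax regret of *every* regularizer, under any norm and with no dependence on the dimension. The benchmark is a learner who knows the regularizer and faces functions with twice the Lipschitz constant and half the exp-concavity. For general convex functions, our regret is within a factor $O(\log\log T)$ of this benchmark, and we prove that this factor is necessary already in one dimension. For exp-concave functions the factor is $O(\log T)$, and we prove that $\Omega(\log T/(\log\log T)^2)$ is necessary. The algorithm uses the average of the past losses in place of the regularizer. It needs neither the horizon nor any curvature parameter.

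## 1. Introduction

In online convex optimization (OCO), a learner picks a point $x_t$ in a convex set $\mathcal X$, and then a convex loss $F_t$ is revealed. The learner's regret after $T$ rounds is
$$\mathrm{Reg}_T=\sum_{t=1}^T F_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^T F_t(u).$$
For a class $\mathcal F$ of losses, the minimax regret $V_T(\mathcal F)$ is the best worst-case regret of a learner who is told $\mathcal F$. A universal algorithm tries to approach $V_T(\mathcal F)$ without being told. This is well understood for general convex, exp-concave and strongly convex functions (van Erven and Koolen, 2016; Wang et al., 2019; Zhang et al., 2025).

Zhang et al. (2025) also study composite losses $F_t=f_t+r$, where $r$ is a fixed convex regularizer. They point out that passing the sum to a standard universal algorithm is inadequate, since adding $r$ can destroy exp-concavity. Their algorithm is therefore given $r$, and they show that $r$ then does no harm.

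A regularizer can also help. A strongly convex $r$ lowers the regret from $\sqrt T$ to $\log T$, and the trace norm removes the dimension from the exp-concave rate (Corollary 5). Let $\mathcal E(G,\alpha)$ be the class of $G$-Lipschitz, $\alpha$-exp-concave functions, with $\alpha=0$ meaning general convex. Every pair $(r,\alpha)$ defines a class $r+\mathcal E(G,\alpha)$ with its own minimax regret. The three classical types correspond to $r=0$ and quadratic $r$.

We ask whether one algorithm can be nearly minimax optimal for all of these classes when it is told neither $r$ nor $\alpha$. Observing $F_t$ does not reveal $r$, because $f_t$ can hide the places where $r$ is flat. We show that such an algorithm exists, and we determine the price of not knowing $r$. The upper bounds below omit the cost of the first round and an additive $O(\log T)$ term.

**General Convex Functions.**

- For every $r$, the regret is $O(\log\log T)\cdot V_T(r+\mathcal E(2G,0))$. More generally, the algorithm competes with every convex class of Lipschitz convex losses, enlarged by linear perturbations (Theorem 2).
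- The factor $\log\log T$ is optimal, even on an interval (Theorem 6).
- In Euclidean space, the bound is attained by a restarted proximal gradient method (Corollary 3).

**Exp-concave Functions.**

- For every $r$ and $\alpha$, the same algorithm has regret $O(\log T)\cdot V_T(r+\mathcal E(2G,\alpha/2))$ (Theorem 4).
- No algorithm achieves a factor $o(\log T/(\log\log T)^2)$, even if $\alpha$ is known (Theorem 7).

The price is thus exponentially larger for exp-concave functions than for general convex ones. All constants are absolute. Our learner sees the whole function $F_t$, and apart from Corollary 3 we make no claim about computation.

**Organization.** Section 2 discusses earlier work. Section 3 presents the strategy and its guarantees, and Section 4 states the lower bounds. The proofs are in Section 5, and Section 6 lists open problems. The appendix contains two tools for a known regularizer.

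## 2. Related Work

### 2.1 Universal Algorithms

MetaGrad (van Erven and Koolen, 2016) adapts to exp-concavity through a quadratic surrogate loss, which we also use. Maler (Wang et al., 2019) adds strong convexity. Zhang et al. (2025) combine black-box experts with a second-order meta-algorithm. Later work obtains gradient-variation bounds (Zhao et al., 2025) and replaces the ensemble by a single learner (Yang et al., 2026). In the adversarial setting, these results establish minimax optimality for the three classical types.

The closest goal to ours is that of Frongillo et al. (2026). They give one forecaster that is within a factor $K\log T$ of the minimax regret for every proper loss on $K$ outcomes. Their forecaster never sees the loss, so neither result implies the other. One of their examples has logarithmically varying curvature, as does our construction for Theorem 6.

### 2.2 Online Composite Optimization

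When $r$ is known, composite mirror descent (Duchi et al., 2010) and dual averaging (Xiao, 2010) attain the usual convex and strongly convex rates. A proximal version of online Newton step (Hazan et al., 2007) handles exp-concave functions (Yang et al., 2024). Zhang et al. (2025) observe that a known regularizer costs nothing when experts are aggregated, because it can be evaluated before the weights are chosen. Lemma 10 is a version of their observation.

### 2.3 Minimax Analysis and Localization

Rakhlin et al. (2012) split time into blocks and restrict each block to near-minimizers of the past losses. Hazan and Kale (2014) use geometrically growing epochs under strong convexity. Our phases follow these ideas, but we compare each local problem with the minimax regret of the unknown class.

We also borrow the stochastic view of minimax regret (Abernethy et al., 2009) and the construction of smooth potentials from game values (Pisier, 1975; Srebro et al., 2011). Our use of Lipschitz envelopes adapts the constraint reduction of Cutkosky and Orabona (2018). The tree adversary in Theorem 7 follows Ben-David et al. (2009).

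## 3. Learning with an Unknown Regularizer

### 3.1 Preliminaries

Fix any norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. The letters $c$ and $C$ denote positive absolute constants. Throughout, $T\ge 20$.

**Assumption 1.** The domain $\mathcal X$ is a convex body of diameter at most $D$.

**Assumption 2.** Each $F_t$ is continuous and convex, and each difference $F_t-F_s$ is $2G$-Lipschitz.

The learner knows $G$ and $D$. For $0\le\alpha\le 1/(4GD)$, the class $\mathcal E(G,\alpha)$ consists of the differentiable convex $f$ with $\|\nabla f\|_*\le G$ and $e^{-\alpha f}$ concave. A regularizer is any continuous convex function $r$ on $\mathcal X$. Losses in $r+\mathcal E(G,\alpha)$ satisfy Assumption 2.

Every $f\in\mathcal E(G,\alpha)$ satisfies
$$f(u)\ge f(x)+\langle\nabla f(x),u-x\rangle+\tfrac\alpha4\langle\nabla f(x),u-x\rangle^2. \tag{1}$$
This is Lemma 3 of Hazan et al. (2007), whose proof works for any norm.

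Weighted geometric means of positive concave functions are concave. Hence $\mathcal E(G,\alpha)$ is a convex set, and the sum of an $a$-exp-concave and an $a'$-exp-concave function is $(1/a+1/a')^{-1}$-exp-concave.

We define $V_T$ with deterministic learners, since replacing a random play by its mean cannot increase the expected loss. Extending a sequence by copies of its average never decreases the regret. We call this *padding*. For a convex class, it shows that a guarantee for $T$ rounds also holds for every shorter sequence.

### 3.2 Motivations

After $n$ rounds, let $\bar F_n=\frac1n\sum_{t\le n}F_t$ and $\Delta_n=\bar F_n-\min_{\mathcal X}\bar F_n$. For every $u\in\mathcal X$,
$$\sum_{t\le n}[F_t(x_t)-F_t(u)]=\mathrm{Reg}_n-n\Delta_n(u). \tag{2}$$
So the learner can lose a further $n\Delta_n(u)$ to $u$ without increasing its regret. This allowance absorbs the error of using the known function $\Delta_n$ in place of $r$.

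Let $b_0=1/(16GD)$, and write $q_b(s)=s-bs^2$ for $0\le b\le b_0$.

**Definition (local game).** Let $\Delta$ be continuous and convex with minimum $0$. In each of $m$ rounds, a player picks $y_t\in\mathcal X$ and an adversary picks $h_t$ with $\|h_t\|_*\le G$. The payoff against $u\in\mathcal X$ is
$$\sum_{t=1}^m\big[q_b(\langle h_t,y_t-u\rangle)+\Delta(y_t)\big]-9m\Delta(u).$$
The player minimizes the largest payoff over $u$. The value of the game is denoted by $U_m(\Delta,b)$.

The value is continuous and nonincreasing in $b$. Put $\psi_t(x)=-q_b(\langle h_t,y_t-x\rangle)$. Then the payoff equals
$$\sum_{t=1}^m\big[(\psi_t+\Delta)(y_t)-(\psi_t+\Delta)(u)\big]-8m\Delta(u), \tag{3}$$
so the local game is a composite problem with a known regularizer. On $\mathcal X$, the gradient of $\psi_t$ is $h_t$ times a factor in $[7/8,9/8]$, and its Hessian is $2b\,h_th_t^\top$. Hence $\psi_t$ is $\frac98G$-Lipschitz and $\frac32b$-exp-concave.

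**Definition (certificate).** Given $\Delta$, a $b$-certificate for $F_t$ at $x$ is a vector $h$ with $\|h\|_*\le G$ such that
$$F_t(x)-F_t(u)\le 2\big[q_b(\langle h,x-u\rangle)+\Delta(x)+\Delta(u)\big]\quad\text{for all }u\in\mathcal X. \tag{4}$$

Condition (4) involves only observed functions. A $b$-certificate is also a certificate for every smaller $b$.

### 3.3 Our Universal Strategy

Time is divided into geometrically growing phases. Within a phase, the learner keeps a regret budget $B$. It assumes the least curvature that meets the budget, and doubles the budget when that assumption fails.

> **Algorithm 1.**
>
> Play any $x_1$, and play a minimizer of $F_1$ in rounds $2,\dots,20$. Set $n_1=20$.
>
> For phase $j=1,2,\dots$, set $m_j=\lfloor n_j/20\rfloor$, $n_{j+1}=n_j+m_j$ and $B=GD$. Run the following *trial* repeatedly, stopping as soon as round $n_{j+1}$ has been played.
>
> 1. Let $n$ be the number of rounds played so far, and set $\Delta=\Delta_n$. Double $B$ until $U_{m_j}(\Delta,b_0)\le B$.
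> 2. Let $b$ be the smallest number in $[0,b_0]$ with $U_{m_j}(\Delta,b)\le B$. Start an *expert*, namely a strategy for this local game with payoff at most $2B$.
> 3. In each round, play the expert's point $x_t$, observe $F_t$, and send the expert a $b$-certificate for $F_t$ at $x_t$. If there is none, double $B$ and end the trial.

Let $\omega=F_1(x_1)-\min_{\mathcal X}F_1$. This cost is incurred before anything about $r$ has been observed.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\alpha=0$, or let $\alpha$ be such that all losses lie in $r+\mathcal E(G,\alpha)$ for some $r$. Then Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le\omega+38GD+24\sum_{j:\,n_j<T}(GD+\bar U_j),\qquad \bar U_j=\max_{n_j\le n<\min\{n_{j+1},T\}}U_{m_j}(\Delta_n,\alpha/4).$$

**Remark.** In Euclidean space, (3) and Lemma 11 turn this into $O(\sqrt T)$ regret for general convex losses and $O(\log T)$ regret for strongly convex losses. For exp-concave losses they give $O(d\log^2T)$, one logarithm more than online Newton step.

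### 3.4 General Convex Functions

For a class $\mathcal F$, let $\mathcal F^+=\{F+\langle h,\cdot\rangle: F\in\mathcal F,\ \|h\|_*\le G\}$.

**Theorem 2.** *Let $\mathcal F$ be any convex set of continuous convex functions whose differences are $2G$-Lipschitz. On every sequence from $\mathcal F$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le\omega+C\log\log T\cdot V_T(\mathcal F^+)+CGD\log T.$$
*In particular, for losses in $r+\mathcal E(G,0)$ the bound holds with $V_T(r+\mathcal E(2G,0))$.*

**Remark.** For general classes, some enlargement of $\mathcal F$ is necessary. On the Euclidean unit ball of $\mathbb R^T$, take $F_t(x)=|\langle e_t,x\rangle-\sigma_t/\sqrt T|$ with random signs $\sigma_t$. These losses have a common zero, so their convex hull has minimax regret $0$. A learner who does not know $\sigma$ has expected regret at least $\sqrt T$.

In Euclidean space, the local games need not be solved. Replace each trial by the following one.

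- Set $\Delta=\Delta_n$ and $\eta=B/(G^2m_j)$, and start from a minimizer of $\Delta$.
- With $h_t$ a $0$-certificate, update $x_{t+1}=\arg\min_{x\in\mathcal X}\{\langle h_t,x\rangle+\Delta(x)+\|x-x_t\|_2^2/(2\eta)\}$.
- Double $B$ and end the trial once $\max_u\{\sum_t[\langle h_t,x_t-u\rangle+\Delta(x_t)]-9m_j\Delta(u)\}$ exceeds $B$, where the sum runs over the trial so far.

Each of these steps is a convex program.

**Corollary 3.** *For the Euclidean norm, this variant also satisfies the bound of Theorem 2.*

### 3.5 Exp-concave Functions

**Theorem 4.** *For every regularizer $r$, every $\alpha\in[0,1/(4GD)]$ and every sequence from $r+\mathcal E(G,\alpha)$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le\omega+C\log T\cdot\big(V_T(r+\mathcal E(2G,\alpha/2))+GD\big).$$

The next result shows how much an unknown regularizer can help.

**Corollary 5.** *Let $\mathcal X$ be the centered Frobenius ball of diameter $D$ in a space of matrices of any size. Let $r$ be $\lambda$ times the trace norm, with $0<\lambda\le G$, and let $\alpha>0$. For losses in $r+\mathcal E(G,\alpha)$, Algorithm 1 satisfies*
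$$\mathrm{Reg}_T\le\omega+C(G/\lambda)^4\alpha^{-1}\log^2T.$$

## 4. Lower Bounds

Both lower bounds apply to randomized learners who know $T$, $G$, $\alpha$ and the family $\mathcal R$ from which $r$ is drawn. The regret in both is far larger than the additive terms in Section 3.

### 4.1 General Convex Functions

**Theorem 6.** *For every large $T$, there are a number $A\ge T^{1/4}$ and a family $\mathcal R$ of $1$-Lipschitz regularizers on $[-1,1]$ such that:*

*(a) $V_T(r+\mathcal E(2,0))\le CA$ for every $r\in\mathcal R$;*

*(b) every learner has expected regret at least $cA\log\log T$ on some sequence from $r+\mathcal E(1,0)$, for some $r\in\mathcal R$.*

The curvature of $r$ halves along about $\log\log T$ nested intervals. A learner who must discover the intervals pays $A$ for each of them, whereas a learner who knows them pays $A$ once.

### 4.2 Exp-concave Functions

**Theorem 7.** *For every large $T$, with $N=\lceil\ln T\rceil^9$, there is a family $\mathcal R$ of $1$-Lipschitz regularizers on a Euclidean ball of diameter $1$ such that:*

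*(a) $V_T(r+\mathcal E(2,\frac18))\le CN\log\log T$ for every $r\in\mathcal R$;*

*(b) every learner has expected regret at least $cN\log T/\log\log T$ on some sequence from $r+\mathcal E(1,\frac14)$, for some $r\in\mathcal R$.*

**Remark.** With general convex functions, a region that is hard at one time scale stays hard at all later scales (Lemma 9). The informed learner therefore also pays for it many times. With exp-concave functions this fails. We build a region that is nearly flat along a deep tree but has few flat directions near any single point. It is hard for only $O(\log\log T)$ scales, and the adversary can hide a smaller copy of it at whichever leaf wins.

## 5. Analysis

### 5.1 Proof of Theorem 1

**Lemma 8.** *Let $\Delta=\Delta_n$, and let $\alpha$ be as in Theorem 1. Every $F_t$ has an $(\alpha/4)$-certificate at every $x\in\mathcal X$.*

*Proof.* First let $\alpha=0$. The function $\tilde F(w)=\min_{y\in\mathcal X}\{F_t(y)+2G\|w-y\|\}$ is convex and $2G$-Lipschitz, and $\tilde F\le F_t$ on $\mathcal X$. Since $F_t-\Delta$ is $2G$-Lipschitz and $\Delta\ge0$, we also have $\tilde F(x)\ge F_t(x)-\Delta(x)$. If $2h$ is a subgradient of $\tilde F$ at $x$, then $F_t(x)-F_t(u)\le2\langle h,x-u\rangle+\Delta(x)$, which implies (4).

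Now let $F_t=f_t+r$ and $\bar F_n=\bar f+r$, with $f_t,\bar f\in\mathcal E(G,\alpha)$. Let $z$ minimize $\bar F_n$, and put $\theta=-\nabla\bar f(z)$. Then $\Delta=\Delta^r+\Delta^f$, where
$$\Delta^r(u)=r(u)-r(z)-\langle\theta,u-z\rangle,\qquad \Delta^f(u)=\bar f(u)-\bar f(z)+\langle\theta,u-z\rangle.$$
Optimality of $z$ gives $\Delta^r\ge0$, and (1) gives $\Delta^f(u)\ge\frac\alpha4\langle\theta,u-z\rangle^2$.

Set $g=\nabla f_t(x)$, $h=(g+\theta)/2$ and $v=x-u$. By (1) and $\langle g,v\rangle^2\ge2\langle h,v\rangle^2-\langle\theta,v\rangle^2$,
$$F_t(x)-F_t(u)\le2\langle h,v\rangle-\tfrac\alpha4\langle g,v\rangle^2+\Delta^r(x)\le2q_{\alpha/4}(\langle h,v\rangle)+\tfrac\alpha4\langle\theta,v\rangle^2+\Delta^r(x).$$
Since $\frac\alpha4\langle\theta,v\rangle^2\le2\Delta^f(x)+2\Delta^f(u)$, this gives (4). ∎

Consider a trial with budget $B$ that starts after round $n$ and ends at round $n'$. Give the expert $h_t=0$ in a round without a certificate and in all its unused rounds. Its guarantee then implies
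$$\sum_{t=n+1}^{n'}\big[q_b(\langle h_t,x_t-u\rangle)+\Delta(x_t)\big]\le2B+9m_j\Delta(u).$$
At most one round lacks a certificate, and in that round $F_t(x_t)-F_t(u)\le2GD+\Delta(x_t)$ by Assumption 2. Using (4) in the other rounds,
$$\sum_{t=n+1}^{n'}[F_t(x_t)-F_t(u)]\le4B+2GD+20m_j\Delta(u)\le6B+n\Delta_n(u).$$
Adding (2) gives $\mathrm{Reg}_{n'}\le\mathrm{Reg}_n+6B$.

If $B\ge\bar U_j$, then Step 1 does not double $B$ and Step 2 selects $b\le\alpha/4$. By Lemma 8, the trial then lasts until the end of the phase. So the budgets used in phase $j$ are at most $\max\{GD,2\bar U_j\}$, and their sum is at most twice this number. Finally, $\mathrm{Reg}_{20}\le\omega+19\cdot2GD$ by Assumption 2. Summing over phases proves the theorem. ∎

### 5.2 Proof of Theorem 2

The key fact is that a short local game is easier than the whole problem by a logarithmic factor.

**Lemma 9.** *Let $F\in\mathcal F$, $\Delta=F-\min F$ and $V=V_T(\mathcal F^+)$. For $m<T$, we have $U_m(\Delta,0)\le80V/\ln(T/m)$.*

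*Proof.* **Step 1: value functions.** Let $\phi(\theta)=\max_{u\in\mathcal X}\{\langle\theta,u\rangle-\Delta(u)\}$, so that $\phi(0)=0$. Define $\Psi_T(\Theta)=T\phi(\Theta/T)$ and
$$\Psi_{t-1}(\Theta)=\sup_{\|\mu\|_*\le3G/4,\ \|v\|_*\le G/4}\Big\{\tfrac12\Psi_t(\Theta+\mu+v)+\tfrac12\Psi_t(\Theta+\mu-v)-\phi(\mu)\Big\}.$$
By induction, each $\Psi_t$ is convex and satisfies
$$\Psi_t(\Theta+w)-\Psi_t(\Theta)\le\max_{u\in\mathcal X}\langle w,u\rangle. \tag{5}$$

Up to additive constants, an adversary in $\mathcal F^+$ may play $\Delta-\langle\mu\pm v,\cdot\rangle$ with a fair random sign. The learner's expected loss in such a round is at least $-\phi(\mu)$. If the vectors $\mu\pm v$ sum to $\Theta$ over the $T$ rounds, the best comparator has loss $-\Psi_T(\Theta)$. Hence $\Psi_0(0)\le V$.

Write $\phi_t(\theta)=\Psi_t(t\theta)/t$ and $e_t=t(\phi_t-\phi)$, with $e_0=\Psi_0(0)$. Write $\delta_wg(\theta)=g(\theta+w)+g(\theta-w)-2g(\theta)$. For $\|\theta\|_*\le3G/4$ and $\|v\|_*\le G/4$, the choice $\mu=\theta$ gives
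$$e_{t-1}(\theta)\ge e_t(\theta)+\tfrac t2\,\delta_{v/t}\phi_t(\theta).$$
Since $e_T=0$ and $e_0\le V$, for such $\theta$ and $v$ we obtain
$$0\le e_t(\theta)\le V,\qquad\sum_{t=1}^T\tfrac t2\,\delta_{v/t}\phi_t(\theta)\le V. \tag{6}$$

**Step 2: averaging over time scales.** For convex $g:\mathbb R\to\mathbb R$ and $0<\tau\le a$,
$$\int_{-2a}^{2a}\delta_\tau g(s)\,ds=\Big(\int_{2a-\tau}^{2a}-\int_{-2a-\tau}^{-2a}\Big)[g(s+\tau)-g(s)]\,ds\ge\frac{\tau^2}{a}\,\delta_ag(0).$$
The inequality compares the two sets of slopes with the slopes of $g$ on $[0,a]$ and $[-a,0]$.

Let $\|\theta\|_*,\|v\|_*\le G/4$. Average the sum in (6) over the points $\theta+sv$ with $|s|\le2/m$. For $t\ge m$, apply the last inequality with $\tau=1/t$ and $a=1/m$, and drop the other terms, which are nonnegative. This gives
$$\frac{m^2}8\sum_{t=m}^T\frac1t\,\delta_{v/m}\phi_t(\theta)\le V.$$
Set $L=\sum_{t=m}^T1/t\ge\ln(T/m)$ and $\tilde\phi=\frac1L\sum_{t=m}^T\phi_t/t$. For $\|\theta\|_*,\|v\|_*\le G/4$, the last display and (6) give
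$$\delta_{v/m}\tilde\phi(\theta)\le\frac{8V}{Lm^2},\qquad\tilde\phi(\theta)\ge\phi(\theta),\qquad\tilde\phi(0)\le\frac{2V}{Lm}. \tag{7}$$
The convex function $\tilde\phi$ inherits (5), so all its subgradients lie in $\mathcal X$.

**Step 3: the strategy.** Let $\tilde\Delta(w)=\min_{y\in\mathcal X}\{\Delta(y)+G\|w-y\|\}$ and $\theta_0=0$. In round $t$, choose $w_t\in\partial\tilde\phi(\theta_{t-1})$ and play a point $y_t$ that attains $\tilde\Delta(w_t)$. After seeing $h_t$, choose $\nu_t\in\partial\tilde\Delta(w_t)$ and set $g_t=h_t+\nu_t$ and $\theta_t=\theta_{t-1}-g_t/(8m)$.

Then $\|g_t\|_*\le2G$ and $\|\theta_t\|_*\le G/4$. Moreover,
$$\langle h_t,y_t-u\rangle+\Delta(y_t)\le\langle h_t,w_t-u\rangle+\tilde\Delta(w_t)\le\langle g_t,w_t-u\rangle+\Delta(u). \tag{8}$$
Convexity and (7) give $\tilde\phi(\theta_t)\le\tilde\phi(\theta_{t-1})-\langle g_t,w_t\rangle/(8m)+8V/(Lm^2)$. We sum over $t$ and use $\tilde\phi(\theta_m)\ge\langle\theta_m,u\rangle-\Delta(u)$ to get
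$$\sum_{t=1}^m\langle g_t,w_t-u\rangle\le8m\Delta(u)+80V/L.$$
Together with (8), this bounds the payoff by $80V/L$. ∎

Since $n_{j+1}\ge\frac{41}{40}n_j$, the number $J$ of phases with $n_j<T$ is $O(\log T)$, and $\ln(T/m_j)\ge c(J-j+1)$. Each $\bar F_n$ lies in $\mathcal F$. So Lemma 9 gives $\sum_j\bar U_j\le CV\sum_j1/(J-j+1)\le CV\log\log T$ for $\alpha=0$, and Theorem 1 completes the proof. ∎

### 5.3 Proof of Corollary 3

Fix a trial, and let $m=m_j$ and $z$ be its starting point. The update gives $\Delta(x_{t+1})\le\Delta(x_t)+\eta G^2/2$, so $\Delta(x_t)\le B/2$ throughout. The monitored quantity is therefore at most $B+GD+B/2\le3B$ when the trial ends. By (4) and (2), the trial adds at most $6B$ to the regret, as before.

Let $W=GD+80V_T(\mathcal F^+)/\ln(T/m)$. It remains to show that a trial with $B\ge100W$ does not end early.

Fix $u$ and $k\le m$. In the $k$-round local game, let $h_t$ be $\pm G$ times the unit vector along $u-z$, with fair random signs. A sum of $k$ such signs has expected absolute value at least $\sqrt{k/2}$. Comparing with $z$ and $u$, and using Lemma 9,
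$$W\ge U_k(\Delta,0)\ge G\|u-z\|_2\sqrt{k/8}-9k\Delta(u).$$
Put $\gamma=\Delta(u)+W/m$. If $\gamma\le W$, the choice $k=\lfloor W/\gamma\rfloor$ yields $G^2\|u-z\|_2^2\le1600W\gamma$. If $\gamma>W$, the same bound follows from $GD\le W$. By Lemma 11 with $S=\{0\}$, the monitored expression at $u$ is at most
$$\frac{G^2m\|u-z\|_2^2}{2B}+\frac B2-8m\Delta(u)\le8W+\frac B2\le B.$$
We sum over phases as in Section 5.2. ∎

### 5.4 Proof of Theorem 4

Let $b=\alpha/4$ and $\Delta=\Delta_n$. Take a learner with worst-case regret $V'$ on $r+\mathcal E(2G,\alpha/2)$. Use it in the local game by feeding it the losses $\bar F_n+\psi_t/3$.

The function $\psi_t/3$ is $G$-Lipschitz and $\alpha$-exp-concave, and $\bar F_n\in r+\mathcal E(G,\alpha)$. So these losses lie in $r+\mathcal E(2G,\alpha/2)$. By padding, for $m\le T$ and all $u$,
$$\sum_{t=1}^m\Big[\tfrac13q_b(\langle h_t,y_t-u\rangle)+\Delta(y_t)-\Delta(u)\Big]\le V'.$$
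Since $\Delta\ge0$, the payoff is at most $3V'$. Hence $\bar U_j\le3V_T(r+\mathcal E(2G,\alpha/2))$ in each of the $O(\log T)$ phases, and Theorem 1 applies. ∎

### 5.5 Proof of Corollary 5

Let $z$ minimize $\bar F_n=\bar f+r$. By optimality, $-\nabla\bar f(z)=\lambda Z+\nu z$, where $\|Z\|_{\rm op}\le1$, $\langle Z,z\rangle=\|z\|_{\rm tr}$, $\nu\ge0$, and $\nu z$ is normal to $\mathcal X$ at $z$. It follows that $\|Z\|_F\le G/\lambda$ and $\Delta_n(u)\ge\lambda(\|u\|_{\rm tr}-\langle Z,u\rangle)$.

Let $P$ and $Q$ project onto the left and right singular vectors of $Z$ with singular value above $1/2$. The space $S$ of all matrices $PYQ$ has dimension at most $16(G/\lambda)^4$. For unit vectors $v$ and $w$,
$$v^\top Zw\le\|Pv\|\|Qw\|+\tfrac12\|P^\perp v\|\|Q^\perp w\|\le1-\tfrac14\big(\|P^\perp v\|^2+\|Q^\perp w\|^2\big).$$
Apply this to the singular vectors of $u$, whose singular values are at most $D/2$:
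$$\|u\|_{\rm tr}-\langle Z,u\rangle\ge\frac{\|P^\perp u\|_F^2+\|uQ^\perp\|_F^2}{2D}\ge\frac{\mathrm{dist}(u,S)^2}{2D}.$$
Taking $u=z$ shows $z\in S$. Now (3) and Lemma 11 with $\eta=D/(\lambda m_j)$ give
$$\bar U_j\le C\big(G^2D/\lambda+(G/\lambda)^4\alpha^{-1}\log T\big).$$
The second term dominates because $GD\le1/\alpha$ and $\lambda\le G$. Theorem 1 completes the proof. ∎

### 5.6 Proof of Theorem 6

**Construction.** Let $p=\lfloor\log_4T\rfloor$ and $N=\lfloor\log_2p\rfloor-2$. For $1\le i\le N+1$, define
$$\ell_i=2^{N+2-i},\qquad t_i=4^{p-\ell_i},\qquad A=\ell_1\sqrt{t_1},\qquad\mu_i=\frac{\ell_i}A,\qquad a_i=\frac1{\mu_i\sqrt{t_i}}.$$
Then $t_1\ge\sqrt T/2$, $A\ge T^{1/4}$ and $a_1=1$. For $i\le N$, we have $t_{i+1}/t_i=2^{\ell_i}\ge16$ and $a_{i+1}\le a_i/2$.

Draw $\xi_1,\dots,\xi_N$ independently, where $\xi_i$ has density $(2/a_i)\cos^2(\pi\xi/a_i)$ on $[-a_i/2,a_i/2]$. Put $z_i=\sum_{k<i}\xi_k$, $I_i=[z_i-a_i,z_i+a_i]$ and $u=z_{N+1}$. Then $\mathcal X=I_1\supset\dots\supset I_N\ni u$.

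Define the continuously differentiable function $r_i$ by $r_i(z_i)=r_i'(z_i)=0$ and
$$r_i''=\mu_i\ \text{ on }I_i,\qquad r_i''=\mu_k\ \text{ on }I_k\setminus I_{k+1}\ \text{ for }k<i.$$
The regularizer is $r=r_N$, and $\mathcal R$ is the set of its possible values. Each $r_i-r$ is convex, and $|r_i'|\le2\mu_1\le1/8$.

**Proof of (b).** Block $1$ consists of rounds $1,\dots,t_2$. For $2\le i\le N$, block $i$ consists of rounds $t_i+1,\dots,t_{i+1}$. In block $i$, the loss is $F_t(x)=r_i(x)-\theta_tx$. Given $\xi$, the variables $\theta_t\in\{\pm\frac12\}$ are independent with mean $r_i'(u)=\mu_i(u-z_i)$. These losses lie in $r+\mathcal E(1,0)$, and
$$\mathbb E[F_t(x_t)-F_t(u)]\ge\tfrac{\mu_i}2\,\mathbb E(x_t-u)^2.$$

We use the van Trees inequality (Gill and Levit, 1995). It applies to a smooth positive likelihood with Fisher information at most $I$, and a smooth prior that vanishes at the ends of its interval and has Fisher information $I_0$. It states that every estimator has mean squared error at least $1/(I+I_0)$.

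Let $t_i<t\le t_{i+1}$, and condition on all $\xi_k$ with $k\ne i$. This fixes $r_1,\dots,r_i$, so the learner sees $\xi_i$ only through the earlier $\theta_s$. Each $\theta_s$ in block $k$ carries information at most $5\mu_k^2$. Therefore
$$I\le5\Big(t\mu_i^2+\sum_{k<i}t_{k+1}\mu_k^2\Big)\le32t\mu_i^2,\qquad I_0=\frac{4\pi^2}{a_i^2}\le40t\mu_i^2.$$
So round $t$ contributes at least $1/(144t\mu_i)$, and block $i$ contributes at least $c\ell_i/\mu_i=cA$. There are $N\ge c\log\log T$ blocks, and padding fills the remaining rounds.

**Proof of (a).** The intervals $J_i=r'(I_i)$ are nested, contain $0$, and have length at most $2/\sqrt{t_i}$. The conjugate $\phi(\theta)=\max_{x\in\mathcal X}\{\theta x-r(x)\}$ has second derivative $\sum_is_i\mathbf 1_{J_i}$, where $s_1=1/\mu_1$ and $s_i=1/\mu_i-1/\mu_{i-1}$. Hence $0<s_i\le A/\ell_i$ and
$$\phi(\theta)=z_N\theta+\sum_{i=1}^Ns_i\max_{w\in J_i}\{\theta w-w^2/2\}.$$

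The learner chooses $w_{i,t}\in J_i$ and plays $x_t=z_N+\sum_is_iw_{i,t}$. For all $\theta$, we have $\theta x_t-\phi(\theta)\le\sum_is_iw_{i,t}^2/2$. By conjugacy, $x_t\in\mathcal X$ and $r(x_t)\le\sum_is_iw_{i,t}^2/2$.

Let $\theta_t=-f_t'(x_t)\in[-2,2]$, and let $\bar\theta$ be their average. Linearizing $f_t$ gives
$$\mathrm{Reg}_T\le\sum_t[r(x_t)-\theta_tx_t]+T\phi(\bar\theta)\le\sum_{i=1}^N\frac{s_i}2\Big[\sum_t(w_{i,t}-\theta_t)^2-\min_{w\in J_i}\sum_t(w-\theta_t)^2\Big].$$

The square loss is $c$-exp-concave on this range. Choose $w_{i,t}$ by Lemma 10, with the following constant experts:

- the two endpoints of $J_i$, each with prior weight $1/4$;
- for each $k\ge i$, a grid of spacing $T^{-1/2}$ in $J_k$, whose $O(2^{\ell_k})$ points equally share the weight $2^{k-N-2}$.

Let $k$ be the largest index with $\bar\theta\in J_k$, or $0$ if there is none. For $i>k$, the minimum is attained at an endpoint, so the bracket is $O(1)$. For $i\le k$, it is attained at $\bar\theta\in J_k$. Rounding to the grid costs at most $1$, so the bracket is $O(\ell_k+N-k)=O(\ell_k)$. Thus
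$$\mathrm{Reg}_T\le CA\Big(\sum_{i>k}\frac1{\ell_i}+\sum_{i\le k}\frac{\ell_k}{\ell_i}\Big)\le CA.\qquad∎$$

### 5.7 Proof of Theorem 7

All norms here are Euclidean, and $\mathcal B_g(x',x)=g(x')-g(x)-\langle\nabla g(x),x'-x\rangle$. Set
$$\Lambda=\lceil\ln T\rceil,\qquad\kappa=\Lambda^3,\qquad N=\kappa^3,\qquad\delta=\frac1{\Lambda\kappa^2\sqrt N},\qquad M=\frac\Lambda{3000N}.$$

**Step 1: a nearly flat function on a tree.** Coordinates are indexed by the non-root nodes of the complete binary tree of depth $N$. For a leaf $\sigma$, let $y^\sigma$ be the unit vector that equals $N^{-1/2}$ on the path to $\sigma$ and $0$ elsewhere. Let $K$ be the convex hull of these vectors. For $y\in K$, the vector $p=\sqrt N\,y$ is a unit flow from the root.

Define $H(y)=\frac1N\sum_vh(p_v)$, where $h(0)=h'(0)=0$ and
$$h''(p)=\frac1\Lambda+\mathbf 1\Big[p\le\frac2\Lambda\Big]+\kappa^2\,\mathbf 1\Big[p\le\frac2{\Lambda\kappa^2}\Big].$$
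Then $h'(1)=5/\Lambda$, so $0\le H\le5/\Lambda$ on $K$. Also, $H$ is $(1/\Lambda)$-strongly convex.

We claim that each $y\in K$ has a subspace $S$ of dimension at most $3\Lambda^7$ such that
$$\mathcal B_H(y',y)\ge\tfrac12\mathrm{dist}(y'-y,S)^2\quad\text{for all }y'\in K\text{ with }\|y'-y\|\le\delta. \tag{9}$$
Call $v$ *heavy* if $p_v>1/\Lambda$, and *tiny* if $p_v\le1/(\Lambda\kappa^2)$. Put $w=y'-y$. Each $p_v$ changes by at most $1/(\Lambda\kappa^2)$, so
$$2\mathcal B_H(y',y)\ge\sum_{v\text{ not heavy}}w_v^2+\kappa^2\sum_{v\text{ tiny}}w_v^2.$$

Mark a heavy node if its depth is $1$ modulo $\kappa$, or if its sibling is not tiny. Each level has at most $\Lambda$ heavy nodes, so at most $\Lambda\kappa^2$ nodes are marked for the first reason. The non-tiny nodes form a subtree with at most $\Lambda\kappa^2$ leaves, so at most $2\Lambda\kappa^2$ are marked for the second.

The heavy nodes split into downward chains of at most $\kappa$ nodes, each consisting of a marked node followed by unmarked ones. Let $S$ be spanned by the indicator vectors of the chains. Along a chain, flow conservation shows that $w$ changes only by its values at tiny siblings. By Cauchy–Schwarz,
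$$\sum_{v\in\text{chain}}(w_v-w_{\rm top})^2\le\kappa^2\sum_{\text{tiny siblings }v'}w_{v'}^2.$$
Different chains have different tiny siblings, so (9) follows.

**Step 2: extension to the whole space.** Let $E(x)=\min_{y\in K}\{H(y)+\frac12\|x-y\|^2\}$ be the Moreau envelope, with minimizer $y(x)$. The map $y(\cdot)$ is $1$-Lipschitz, and it is the gradient of the convex function $\zeta=\frac12\|\cdot\|^2-E$. Write $y=y(x)$ and $y'=y(x')$. Expanding the square and using the optimality of $y$ gives
$$\mathcal B_E(x',x)\ge\mathcal B_H(y',y)+\tfrac12\|(x'-x)-(y'-y)\|^2.$$
Hence $\frac1{2\Lambda}I\preceq\nabla^2E\preceq I$. By (9), also $\mathcal B_E(x',x)\ge\frac14\mathrm{dist}(x'-x,S)^2$ when $\|x'-x\|\le\delta$. All functions below have Lipschitz gradients, and Hessian bounds hold almost everywhere.

For $R\ge2$, take a smooth radial cutoff $0\le\chi\le1$ that equals $1$ for $\|x\|\le R$ and $0$ for $\|x\|\ge2R$, with $\|\nabla\chi\|\le C/R$ and $\|\nabla^2\chi\|_{\rm op}\le C/R^2$. Define
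$$g=-\chi\cdot(\zeta+3R),\qquad\rho=\tfrac12\|\cdot\|^2+g.$$
We have $\|\nabla\zeta\|\le1$, and $|\zeta|\le3R$ on the support of $\chi$. So $g\le0$, and $\nabla^2\rho$ differs from $\chi\nabla^2E+(1-\chi)I$ by $O(1/R)$ in operator norm. Choose $R=C\Lambda$ so that this error is at most $1/(4\Lambda)$. Then $\frac12\nabla^2E\preceq\nabla^2\rho\preceq2I$, and $\rho$ has the following properties.

- **(P1)** $\frac1{4\Lambda}I\preceq\nabla^2\rho\preceq2I$.
- **(P2)** Each $x$ has a subspace $S$ of dimension at most $3\Lambda^7$ such that $\mathcal B_\rho(x',x)\ge\frac18\mathrm{dist}(x'-x,S)^2$ when $\|x'-x\|\le\delta$.
- **(P3)** On the ball of radius $\delta$ around $c^\sigma=(1+6/\Lambda)y^\sigma$, we have $\nabla^2\rho=I$ and $\rho-\min\rho\le6/\Lambda$.

To verify (P3), let $x=c^\sigma+e$ with $\|e\|\le\delta$. We have $\nabla H(y^\sigma)=(5/\Lambda)y^\sigma$. For any other leaf $\tau$, the distance $s=\|y^\tau-y^\sigma\|$ is at least $\sqrt{2/N}$, so
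$$\langle x-y^\sigma-\nabla H(y^\sigma),\,y^\tau-y^\sigma\rangle\le-\frac{s^2}{2\Lambda}+\delta s\le0.$$
Thus $y(x)=y^\sigma$. So $\zeta$ is affine on this ball, and $E(x)\le5/\Lambda+\frac12(7/\Lambda)^2\le6/\Lambda$. Finally, $\rho=E-3R$ on the ball of radius $R$, and $E\ge0$ attains its minimum in $K$. By convexity, $\rho$ attains its minimum at the same point.

**Step 3: nesting.** Let $\mathcal X$ be the centered ball of radius $1/2$. Given leaves $\sigma_1,\dots,\sigma_J$, set
$$z_1=0,\qquad\epsilon_1=\frac1{4R},\qquad z_{j+1}=z_j+\epsilon_jc^{\sigma_j},\qquad\epsilon_{j+1}=\frac{\delta\epsilon_j}{2R}.$$
Let $\mathcal X_j$ be the ball of radius $2R\epsilon_j$ around $z_j$, so that $\mathcal X=\mathcal X_1\supset\dots\supset\mathcal X_{J+1}$. Define
$$r_j(x)=M\Big[\tfrac12\|x\|^2+\sum_{i\le j}\epsilon_i^2\,g\Big(\frac{x-z_i}{\epsilon_i}\Big)\Big].$$
The function $r_j$ depends only on $\sigma_1,\dots,\sigma_{j-1}$. The regularizer is $r=r_J$, and $\mathcal R$ is the set of its possible values. Note that $r\le r_j$, with equality outside $\mathcal X_{j+1}$.

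By (P3) and induction, $r_{j-1}$ has Hessian $MI$ on $\mathcal X_j$. So we can subtract an affine function from $r_j$ to obtain a function $P_j$ with
$$P_j(x)=M\epsilon_j^2\Big[\rho\Big(\frac{x-z_j}{\epsilon_j}\Big)-\min\rho\Big]\quad\text{on }\mathcal X_j. \tag{10}$$
By (P1), $\frac M{4\Lambda}I\preceq\nabla^2r_j\preceq2MI$ on $\mathcal X$. Since $P_j$ has a critical point with value $0$, we get $P_j\ge0$ and $\|\nabla P_j\|\le2M$ on $\mathcal X$. Since $\nabla r_j(x)=Mx$ on the boundary of $\mathcal X$, we get $\|\nabla r_j\|\le3M$.

**Step 4: proof of (b).** In stage $j$, the adversary walks from the root to a leaf $\sigma_j$. Let $\beta=\epsilon_j/\sqrt N$. At a node with children $v_+$ and $v_-$, put $a=(e_{v_+}-e_{v_-})/\sqrt2$. For $n=\lceil\beta^{-2}\rceil$ rounds, the adversary plays
$$F_t=3P_j+s_t+s_t^2,\qquad s_t(x)=\tfrac14\xi_t\langle a,x-z_j\rangle,$$
where the $\xi_t$ are independent fair signs. It then moves to $v_-$ if these signs have a positive sum, and to $v_+$ otherwise. Stage $j$ lasts at most $\Lambda^{Cj}$ rounds, so we can take $J\ge c\log T/\log\Lambda$ and pad the remaining rounds.

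These losses lie in $r+\mathcal E(1,\frac14)$. Indeed, the Hessian of $3P_j-r$ equals $2\nabla^2r_j$ outside $\mathcal X_{j+1}$, and it is at least $3MI-2MI$ inside. So $3P_j-r$ is $\frac M{4\Lambda}$-strongly convex and $9M$-Lipschitz. It is therefore exp-concave with parameter $1/(324\Lambda M)\ge1$. The function $s_t+s_t^2$ is $\frac38$-Lipschitz and $\frac89$-exp-concave.

The learner's expected loss is nonnegative in every round. Now consider $u=z_{J+1}$, which lies in every $\mathcal X_{j+1}$. At each node of stage $j$, the number $\langle a,u-z_j\rangle$ has magnitude in $[\beta/2,\beta]$ and sign opposite to $\sum\xi_t$. By (P3) and (10), $P_j(u)\le6M\epsilon_j^2/\Lambda$. Since $\mathbb E|\sum\xi_t|\ge\sqrt{n/2}$, the expected loss of $u$ at this node is at most
$$-\frac{\beta\sqrt n}{8\sqrt2}+\frac{n\beta^2}{16}+\frac{18n\beta^2}{3000}\le-\frac1{100},$$
where we used $1\le\beta\sqrt n\le1.01$. There are $NJ$ nodes, so the expected regret is at least $NJ/100$.

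**Step 5: proof of (a).** A learner who knows $r$ can recover $f_t=F_t-r$. For each $j\le J$, it runs Algorithm 1 on the domain $\mathcal X_j$ with the losses $f_t+r_j$ and parameters $G=2$, $D=1$. It combines these $J$ copies by Lemma 10, applied to $f_t+r$, at a cost of $O(\log J)$.

Given a comparator $u$, let $j\le J$ be the largest index with $u\in\mathcal X_j$. Then $r(u)=r_j(u)$, while $r\le r_j$ everywhere. So it suffices to show that copy $j$ has regret $O(N\log\Lambda)$ on its own problem.

Consider a local game of length $m$ for this copy, with $b=1/32$, and let $z$ minimize $\Delta$. We have $\Delta(u)\ge\mathcal B_{r_j}(u,z)$. By (10), (P1) and (P2),
$$\Delta(u)\ge\frac M{8\Lambda}\|u-z\|^2\ \text{ always},\qquad\Delta(u)\ge\frac M8\mathrm{dist}(u-z,S)^2\ \text{ if }\|u-z\|\le\delta\epsilon_j.$$
By (3), Lemma 11 provides three strategies.

1. With subspace $\{0\}$ and $\eta=1/m$, the payoff is $O(1)$ if $m\le(R\epsilon_j)^{-2}$.
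2. With subspace $\{0\}$ and $\eta=\Lambda/(Mm)$, the payoff against $u$ is at most $O(N)-4m\Delta(u)$. If $m\ge CN^2/(\delta\epsilon_j)^2$, this is negative whenever $\|u-z\|>\delta\epsilon_j$.
3. With subspace $S$ and $\eta=1/(Mm)$, the payoff is $O(1/M+\Lambda^7\log T)=O(N/\Lambda)$ whenever $\|u-z\|\le\delta\epsilon_j$.

For $m\ge CN^2/(\delta\epsilon_j)^2$, combine strategies 2 and 3 by Lemma 10, applied to $\psi_t+\Delta$. This gives $U_m(\Delta,b)=O(N/\Lambda)$.

The two thresholds on $m$ differ by a factor $\Lambda^{O(1)}$. So only $O(\log\Lambda)$ phases lie between them, and each of those has value $O(N)$ by strategy 2. Each of the other $O(\Lambda)$ phases has value $O(N/\Lambda)$. Theorem 1 now bounds the regret of copy $j$ by $O(N\log\Lambda)$. ∎

## 6. Conclusion and Future Work

One algorithm can compete with the minimax regret of every composite class, with no knowledge of the regularizer and no dependence on the dimension. The price is a factor $\Theta(\log\log T)$ for general convex functions and $(\log T)^{1-o(1)}$ for exp-concave functions.

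Three questions remain. First, the exp-concave bounds differ by a factor $(\log\log T)^2$. Second, the dimension in Theorem 7 is quasi-polynomial in $T$, and the price may be smaller in fixed dimension. Third, we do not know whether the guarantee of Theorem 4 can be attained efficiently.

## Appendix A. Two Tools for a Known Regularizer

**Lemma 10.** *Let each $f_t$ be $a$-exp-concave with $a>0$, and let $r$ be known and convex. Given experts with prior weights $\pi_e$ of sum at most $1$, there is a learner whose regret to expert $e$ on the losses $f_t+r$ is at most $a^{-1}\ln(1/\pi_e)$.*

*Proof.* Let $y^e$ be the experts' current points. Let $w$ be the distribution proportional to $\pi_e\exp(-aL_e)$, where $L_e$ is the past loss of expert $e$. Put $Z=\sum_ew_e\exp(-ar(y^e))$ and $p_e=w_e\exp(-ar(y^e))/Z$, and play $y=\sum_ep_ey^e$.

Convexity gives $\exp(ar(y))\le\sum_ep_e\exp(ar(y^e))=1/Z$. Exp-concavity gives $\exp(-af_t(y))\ge\sum_ep_e\exp(-af_t(y^e))$. Hence
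$$\exp\big(-a(f_t+r)(y)\big)\ge\sum_ew_e\exp\big(-a(f_t+r)(y^e)\big).$$
Multiplying over all rounds proves the claim. ∎

**Lemma 11.** *Let the norm be Euclidean and $f_t\in\mathcal E(G,a)$. Let $r$ be known and convex, with minimizer $z$. For every subspace $S$ of dimension $k$ and every $\eta>0$, there is a learner whose regret against $u$ on the losses $f_t+r$, after any number $m$ of rounds, is at most*
$$\frac{\mathrm{dist}(u-z,S)^2}{2\eta}+\frac{\eta G^2m}2+\frac{2k}a\ln(1+m).$$
*If $k=0$, the last term is absent and $a=0$ is allowed.*

*Proof.* Let $y_1=z$ and $g_t=\nabla f_t(y_t)$. Let $A_0$ equal $1/(aD^2)$ on $S$ and $1/\eta$ on $S^\perp$, and set $A_t=A_{t-1}+\frac a2g_tg_t^\top$. Update
$$y_{t+1}=\arg\min_{y\in\mathcal X}\Big\{\langle g_t,y\rangle+r(y)+\tfrac12\|y-y_t\|_{A_t}^2\Big\}.$$
The one-step inequality for composite mirror descent (Duchi et al., 2010) reads
$$\langle g_t,y_t-u\rangle+r(y_{t+1})-r(u)\le\tfrac12\|u-y_t\|_{A_t}^2-\tfrac12\|u-y_{t+1}\|_{A_t}^2+\tfrac12\|g_t\|_{A_t^{-1}}^2.$$
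We sum over $t$, using (1) and $r(y_1)\le r(y_{m+1})$. The regret is then at most $\frac12\|u-z\|_{A_0}^2+\frac12\sum_t\|g_t\|_{A_t^{-1}}^2$. This settles the case $k=0$.

For $k\ge1$, the first term is at most $\mathrm{dist}(u-z,S)^2/(2\eta)+1/(2a)$. The second is at most $a^{-1}\ln(\det A_m/\det A_0)$ (Hazan et al., 2007). The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Applied to $S$ and $S^\perp$, this bounds the second term by $\frac ka\ln(1+m)+\eta G^2m/2$. ∎
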